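# Outlier-Robust Learning of Exponential Families Without Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an efficiently samplable exponential family can be robustly learned in polynomial time if its partition function has no complex zeros near the parameter set. No lower bound on the covariance of the sufficient statistics is needed, and different members of the family need not have comparable covariances. For a parameter set of polylogarithmic $\ell_\infty$-diameter and a constant zero-free margin, both the sample size and the Hellinger error are optimal up to polylogarithmic factors. We also show that dimension-independent error is NP-hard for proper learners in this generality. One consequence is a robust learner for bounded-degree ferromagnetic Ising models in a positive field, with arbitrarily strong couplings. The same method gives dimension-independent error from nearly linearly many samples for weighted spanning trees, determinantal point processes, and ill-conditioned Gaussian graphical models.

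## 1 Introduction

### 1.1 Background and Motivation

Most graphical models used in statistics are exponential families.

**Definition 1.1 (Exponential Family).** Let $\nu$ be a measure on $\mathcal X$ and let $T:\mathcal X\to\mathbb R^d$. The partition function is $Z(\theta)=\int e^{\langle\theta,T\rangle}d\nu$, and $A=\log Z$. For $\theta$ in a convex set $\Omega\subseteq\mathbb R^d$ on which $Z$ is finite, $P_\theta$ has density $e^{\langle\theta,T\rangle-A(\theta)}$ with respect to $\nu$.

A sampler for the family lets us maximize the likelihood efficiently, but the maximum likelihood estimate is sensitive to outliers. We ask when a sampler also suffices for *robust* learning. Write $d_H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Definition 1.2 (Hellinger Contamination).** A set of samples from $P_{\theta^*}$ is *$\epsilon$-corrupted* if it is drawn i.i.d. from an adversarially chosen $F$ with $d_H^2(F,P_{\theta^*})\le\epsilon$.

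Since $d_H^2\le d_{TV}$, this includes total variation contamination and Huber's model. Statistically, $\rho$-estimators [BBS17] attain error $O(\sqrt\epsilon)$ in great generality, but they do not come with efficient algorithms. For autoregressive linear models, such guarantees are cryptographically hard [RBH+25].

Efficient robust estimation in high dimensions began with [DKK+16, LRV16]. Exponential families were treated in [PSBR18], and then by Diakonikolas, Kane, Stewart and Sun [DKSS21], whose work is the closest to ours. They obtain total variation error $O(\epsilon\log(1/\epsilon))$ if, throughout $\Omega$, the statistic $T$ is sub-exponential and has covariance $\Theta(1)\cdot I$. To apply this to Ising models under Dobrushin's condition, they prove a new anti-concentration inequality. They leave open what can be done when the scale of $T$ depends on the unknown parameter [DKSS21, Section 1.3].

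This situation is common. In a weighted spanning tree, or in a ferromagnet with strong couplings, a statistic can have constant variance under one parameter and inverse polynomial variance under another. Affine-invariant estimators based on sums of squares [KSS18, DHPT24a, Sto26] do not apply, because indicators of rare events are not hypercontractive. Even for Gaussians, there is evidence that efficient affine-invariant estimation without a model needs quadratically many samples [DKS17, DHPT24b].

### 1.2 Our Contributions

We replace the concentration and anti-concentration assumptions by the Yang–Lee criterion for the absence of a phase transition [YL52].

**Condition 1.3.** For some $W\ge1$ and $0<\delta\le1$:

1. $T$ takes values in $[-1,1]^d$, and $\Omega$ is compact and convex with $\ell_\infty$-diameter at most $W$.
2. $Z(\theta+z)\ne0$ for all $\theta\in\Omega$ and all $z\in\mathbb C^d$ with $\|z\|_\infty\le\delta$.
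3. Given $\theta\in\Omega$, we can sample within total variation distance $\gamma$ of $P_\theta$ in time $\mathrm{poly}(d,W,1/\gamma)$. We know the affine hull of $\Omega$ and can project onto $\Omega$ in polynomial time.

Throughout, $\epsilon$ is given to the algorithm and is smaller than a universal constant $\epsilon_0$.

**Theorem 1.4 (Zero-Freeness Implies Robust Learning).** Assume Condition 1.3, and let $m=\dim\Omega$ and $\theta^*\in\Omega$. An algorithm running in time $\mathrm{poly}(d,W,1/\delta,1/\epsilon)$ takes $O(m\log(2m)/\epsilon)$ $\epsilon$-corrupted samples from $P_{\theta^*}$ and returns $\hat\theta\in\Omega$ such that, with probability at least $99/100$,
$$d_{TV}(P_{\hat\theta},P_{\theta^*})\le\sqrt2\,d_H(P_{\hat\theta},P_{\theta^*})\le O\Big(\sqrt\epsilon\,\Big(\frac W\delta\log\frac{2d}\epsilon\Big)^2\Big).$$

Under Definition 1.2, error $\Omega(\sqrt\epsilon)$ is unavoidable even for one coin, and learning $m$ coins to that accuracy takes $\Omega(m/\epsilon)$ samples. The theorem is therefore optimal up to polylogarithmic factors whenever $W/\delta$ is polylogarithmic. For well-conditioned families under total variation contamination, the error bound of [DKSS21] remains better.

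Zero-freeness has been established for many models, because it yields algorithms for counting and sampling [Bar16, AASV21, CLV21]. Theorem 1.4 turns such results into robust learners. Zero-freeness is also inherited by convex subsets of $\Omega$, so the parameters may be tied by arbitrary linear constraints. The following application goes far beyond Dobrushin's condition.

**Corollary 1.5 (Ferromagnets at Every Temperature).** Fix $\Delta\ge1$ and $h_0>0$. Consider Ising models on a known $n$-vertex graph of maximum degree $\Delta$, with couplings $\theta_{uv}\ge0$ and fields $\theta_v\ge h_0$, and with no upper bound on either. They can be learned in polynomial time from $O(n\log(2n)/\epsilon)$ $\epsilon$-corrupted samples, to Hellinger error $O(\sqrt\epsilon\log^4(n/\epsilon))$.

The dependence on $d$ in Theorem 1.4 cannot be eliminated for proper learners.

**Theorem 1.6 (Hardness).** Fix $\epsilon\in(0,1/4]$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can do the following for all families satisfying Condition 1.3 with $W=\delta=1$: given $\epsilon$-corrupted samples, return with probability $2/3$ some $\hat\theta\in\Omega$ with $d_{TV}(P_{\hat\theta},P_{\theta^*})\le1/2$.

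For two basic classes, our method does give dimension-independent error.

**Theorem 1.7 (Determinantal Models).** Let $P(S)\propto\nu(S)\prod_{i\in S}w_i$ for $S\subseteq[d]$, with unknown weights $w_i\in[1/\kappa,\kappa]$, where $\kappa\ge2$. Suppose that $\nu$ is the indicator of the spanning trees of a known graph, or that $\nu(S)=\det L_S$ for a known $L\succeq0$. Then $P$ can be learned in polynomial time from $O(d\log(2d)/\epsilon)$ $\epsilon$-corrupted samples, to Hellinger error $O(\sqrt\epsilon\log\kappa)$.

**Theorem 1.8 (Gaussian Graphical Models).** Let $\mathcal L$ be a known $m$-dimensional space of symmetric $n\times n$ matrices, and let $\Theta^*\in\mathcal L$ have eigenvalues in $[1/\kappa,\kappa]$. Then $\mathcal N(0,(\Theta^*)^{-1})$ can be learned from $O(n+m\log(2m)/\epsilon)$ $\epsilon$-corrupted samples to Hellinger error $O(\sqrt\epsilon)$. Under total variation contamination, $\widetilde O(n+m/\epsilon^2)$ samples give total variation error $O(\epsilon\log(1/\epsilon))$. The running time is polynomial in the input size and $\log\kappa$.

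For a graph with edge set $E$ we have $m=n+|E|$. To our knowledge, earlier efficient algorithms with dimension-independent error required either a bounded condition number or $\Omega(n^2)$ samples [DKK+16, LY20].

### 1.3 Overview of Techniques

As in [DKSS21], we alternate between robustly estimating the mean of $T$ and fitting a parameter to that mean. The difficulty is that the covariance $\Sigma_*$ of $T$ may be impossible to learn multiplicatively, since the adversary can erase rare events.

We therefore never estimate $\Sigma_*$. We only ask for a *scale oracle*, which receives $V\succeq0$ and returns $H\succeq0$ with $\langle V,H\rangle\ge\langle V,\Sigma_*\rangle$. The error of our mean estimate in a direction $a$ is then governed by the values $a^TH a$. This step combines the primal–dual view of robust mean estimation [SCV18, CDG19] with the round-or-cut use of the ellipsoid method [CFLP00].

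Zero-freeness supplies the oracle in two steps. First, the log-partition function is comparable to its quadratic approximation on a small cube. This adapts the work of Michelen and Sahasrabudhe [MS19] and Eremenko and Fryntov [EF21] on central limit theorems. Related analytic conditions appear in non-robust estimation [KSST10, Bac10].

Second, we compare variances at parameters that are $R$ such cubes apart. A multiplicative comparison can lose a factor $e^{\Omega(R)}$, which is at least polynomial in $d$. We prove a comparison that loses only a factor $O(R)$, together with an additive term proportional to the divergence between the two distributions. That term shrinks as the estimate improves, so the iteration contracts.

For Gaussians, zero-freeness is replaced by the fact that the variance of a quadratic form is a nonnegative bilinear function of two copies of the covariance matrix. We substitute the trimmed data for one copy and optimize over the other. This turns a nonconvex maximization into two convex programs.

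### 1.4 Organization

Section 2 collects preliminaries. Section 3 proves Theorem 1.4, and Section 4 proves Corollary 1.5 and Theorem 1.7. Sections 5 and 6 prove Theorems 1.8 and 1.6.

## 2 Preliminaries

**Notation.** The letters $C,c$ denote positive universal constants, which may change from line to line. For matrices, $\langle V,H\rangle=\mathrm{tr}(VH)$. We use $d_H^2\le d_{TV}\le\sqrt2d_H$ and $2d_H^2\le d_{KL}$. We work with real arithmetic and solve convex programs to the stated accuracy by the ellipsoid method [GLS88].

**Exponential Families.** Let $\mu_\theta=\nabla A(\theta)$ and $\Sigma_\theta=\nabla^2A(\theta)$ be the mean and covariance of $T$, and let $\sigma_\theta^2(a)=a^T\Sigma_\theta a$. A subscript $*$ refers to $\theta^*$. The function
$$\Lambda_\theta(a)=\log\mathbf E_\theta\, e^{\langle a,T-\mu_\theta\rangle}=A(\theta+a)-A(\theta)-\langle a,\mu_\theta\rangle=d_{KL}(P_\theta,P_{\theta+a})$$
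is convex, nonnegative, and zero at the origin. For $a=\theta'-\theta$, the symmetrized divergence is
$$J(\theta,\theta')=\Lambda_\theta(a)+\Lambda_{\theta'}(-a)=\langle a,\mu_{\theta'}-\mu_\theta\rangle=\int_0^1\sigma^2_{\theta+ta}(a)\,dt.\tag{1}$$
Let $U$ be the $m$-dimensional span of $\Omega-\Omega$. For a set $S$ of sample indices, $\mu_S$ and $\Sigma_S$ are the empirical mean and covariance of $T$ on $S$.

The next two lemmas use standard arguments and are proved in Appendix A.

**Lemma 2.1.** Take $N\ge Cm\log(2m)/\epsilon$ $\epsilon$-corrupted samples from $P_{\theta^*}$. With probability at least $0.998$, there is a set $G$ of at least $(1-24\epsilon)N$ indices such that, for all $a\in U$,
$$a^T\Sigma_Ga\le16\sigma_*^2(a),\qquad|\langle a,\mu_G-\mu_*\rangle|\le C\sqrt\epsilon\,\sigma_*(a).$$

We call the sample *good* if such a set $G$ exists.

**Lemma 2.2.** Assume items 1 and 3 of Condition 1.3. Given $\hat\mu\in[-1,1]^d$, in time $\mathrm{poly}(d,W,1/\epsilon,1/\zeta)$ we can find $\theta'\in\Omega$ such that, with probability $1-\zeta$,
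$$\langle\theta'-\theta,\mu_{\theta'}-\hat\mu\rangle\le\epsilon\quad\text{for all }\theta\in\Omega.$$

**Known Results.** We use the following four facts.

**Fact 2.3 (Asano–Ruelle lemma [Rue71]).** Let $K\subset\mathbb C$ be closed with $0\notin K$. If $p_0+p_1z_1+p_2z_2+p_3z_1z_2\neq0$ whenever $z_1,z_2\notin K$, then $p_0+p_3z\ne0$ whenever $z\notin-K\cdot K$.

**Fact 2.4 (Little Grothendieck inequality, see [Pis12]).** If $S$ is a linear map from $\ell_\infty^d$ to a real Hilbert space, then for all $b_1,b_2,\ldots\in\mathbb R^d$,
$$\sum_k\|Sb_k\|^2\le\frac\pi2\|S\|^2\max_i\sum_k b_{k,i}^2.$$

**Fact 2.5 ([DKSS21, Theorem 1.8]).** Let $\Omega\subseteq\mathbb R^m$ be convex, with diameter at most $\exp(\mathrm{poly}(m))$ and with efficient approximate projection and sampling. Suppose that, for all $\theta\in\Omega$, we have $\Sigma_\theta\succeq cI$ and $\Pr_\theta[|\langle v,T-\mu_\theta\rangle|>t]\le2e^{-ct}$ for all unit $v$ and $t>0$. Then, under total variation contamination, $\widetilde O(m/\epsilon^2)$ samples and polynomial time suffice for total variation error $O(\epsilon\log(1/\epsilon))$, with probability $99/100$.

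**Fact 2.6 ([DGKR05]).** For fixed $k\ge3$ and $\eta>0$, minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within a factor $k-1-\eta$.

## 3 Robust Learning of Zero-Free Exponential Families

### 3.1 Mean Estimation from a Scale Oracle

In this subsection, matrices are quadratic forms on $U$. Let $\mathcal V=\{V\succeq0:\mathrm{tr}\,V=1\}$. A *scale oracle* maps each $V\in\mathcal V$ to some $H\succeq0$ with $\langle V,\Sigma_*\rangle\le\langle V,H\rangle$.

**Proposition 3.1.** Suppose that the sample $x_1,\ldots,x_N$ is good, and let $\rho\ge1$ bound every $\|T(x_i)\|_2^2$ and the norm of every oracle answer. For $0<\gamma<1$, there is a $\mathrm{poly}(N,d,\log(\rho/\gamma))$ time algorithm that queries a scale oracle, receives answers $H_1,H_2,\ldots$, and returns a convex combination $\hat\mu$ of the points $T(x_i)$ such that
$$|\langle a,\hat\mu-\mu_*\rangle|\le C\sqrt\epsilon\,\Big(\sigma_*^2(a)+\max_ta^TH_ta+\gamma\|a\|_2^2\Big)^{1/2}\quad\text{for all }a\in U.$$

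*Proof.* We first describe the response to one $V\in\mathcal V$. For each sample point, take its $\lceil(1-24\epsilon)N\rceil$ nearest sample points in the seminorm defined by $V$. Let $S$ be the neighborhood with the smallest mean squared distance to its center.

The mean squared distance between two independent uniform points of $G$ is $2\langle V,\Sigma_G\rangle$. Some center in $G$ therefore achieves at most this value. If $H$ is the oracle's answer to $V$, we get
$$\langle V,\Sigma_S\rangle\le2\langle V,\Sigma_G\rangle\le32\langle V,H\rangle.$$
So $M=\Sigma_S-32H$ satisfies $\langle V,M\rangle\le0$ and $\|M\|_2\le33\rho$.

Run the ellipsoid method on $\mathcal V$. When the center $V_t$ lies in $\mathcal V$, compute the response $(S_t,H_t,M_t)$ and keep the halfspace $\{V:\langle V,M_t\rangle>0\}$. Stop if this halfspace misses $\mathcal V$.

Suppose that some $V^\circ\in\mathcal V$ had $\langle V^\circ,M_t\rangle>\gamma$ for every $t$. Then the set $(1-s)V^\circ+s\mathcal V$ with $s=\gamma/(66\rho)$ would survive every cut. By comparing volumes, this is impossible after $\mathrm{poly}(m,\log(\rho/\gamma))$ steps. At that point $\max_{V\in\mathcal V}\min_t\langle V,M_t\rangle\le\gamma$. By the minimax theorem and semidefinite programming, we can find a probability vector $\lambda$ with
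$$\sum_t\lambda_t\Sigma_{S_t}\preceq32\sum_t\lambda_tH_t+2\gamma I.\tag{2}$$
Return $\hat\mu=\sum_t\lambda_t\mu_{S_t}$.

The set $S_t\cap G$ contains at least a $1-48\epsilon$ fraction of each of $S_t$ and $G$. Comparing both means with $\mu_{S_t\cap G}$ by Cauchy–Schwarz gives
$$|\langle a,\mu_{S_t}-\mu_G\rangle|\le C\sqrt\epsilon\,\big(a^T\Sigma_{S_t}a+a^T\Sigma_Ga\big)^{1/2}.$$
Average over $t$, and apply Jensen's inequality, (2), and the two properties of $G$. ∎

### 3.2 Robust Learning Algorithm

For a sufficiently large constant $C_0$, set
$$R=C_0\frac W\delta\log\frac{2d}\epsilon,\qquad\|b\|=\frac RW\|b\|_\infty.$$
The diameter of $\Omega$ in this norm is at most $R$. The algorithm rests on the following lemma, proved in Section 3.3.

**Lemma 3.2 (Variance Comparison).** Assume Condition 1.3. Let $\theta,\theta'\in\Omega$ and $J=J(\theta,\theta')$. Then:

(i) $\sigma_\theta^2(\theta'-\theta)\le4R(J+R\epsilon)$.

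(ii) $\sigma_{\theta'}^2(b)\le CR\big(\sigma_\theta^2(b)+(J+R\epsilon)\|b\|^2\big)$ for every $b\in\mathbb R^d$.

> **Algorithm 1: Robust learning under zero-freeness**
>
> 1. Choose any $\theta^{(0)}\in\Omega$. Set $D_0=2dW+R\epsilon$, $\gamma=\epsilon/(dW^2)$ and $K=\lceil\log_4(D_0/\epsilon)\rceil$.
> 2. For $k=0,\ldots,K-1$:
>    - (a) Use the sampler to compute $\hat\Sigma$ with $\Sigma_{\theta^{(k)}}\preceq\hat\Sigma\preceq\Sigma_{\theta^{(k)}}+\gamma I$.
>    - (b) Compute $\hat\mu$ by Proposition 3.1. On query $V$, viewed as a $d\times d$ matrix with range in $U$, choose $i$ maximizing $V_{ii}$ and answer $H=C_1R\,(\hat\Sigma+R^3W^{-2}D_k\,e_ie_i^T)$.
>    - (c) Compute $\theta^{(k+1)}$ from $\hat\mu$ by Lemma 2.2.
>    - (d) Set $D_{k+1}=D_k/4+C_2R^4\epsilon$.
> 3. Return $\theta^{(K)}$.

*Proof of Theorem 1.4.* Since $T$ is bounded, step (a) takes polynomially many calls to the sampler. With probability $0.99$, the sample is good and every execution of steps (a) and (c) succeeds. The rest of the argument is deterministic, so the same sample can be used in every round.

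We prove by induction that $J(\theta^{(k)},\theta^*)\le D_k$. The base case follows from (1). Write $\theta=\theta^{(k)}$ and $D=D_k$, and note that $D\ge R\epsilon$.

*Step (b) uses a valid scale oracle.* We use Gaussian rounding, as in [NRT99]. If $b\sim\mathcal N(0,V)$, then $\mathbf E\|b\|_\infty^2\le C\log(2d)V_{ii}\le CRV_{ii}$. Taking expectations in Lemma 3.2(ii) gives
$$\langle V,\Sigma_*\rangle=\mathbf E\,\sigma_*^2(b)\le CR\big(\langle V,\Sigma_\theta\rangle+R^3W^{-2}DV_{ii}\big)\le\langle V,H\rangle$$
when $C_1$ is large enough.

*The divergence contracts.* Let $a=\theta^{(k+1)}-\theta^*$ and $D'=J(\theta^{(k+1)},\theta^*)$. We have $\|a\|_\infty\le W$, $\|a\|\le R$ and $\gamma\|a\|_2^2\le\epsilon$. The two parts of Lemma 3.2 give
$$\sigma_*^2(a)\le4R(D'+D),\qquad\sigma_\theta^2(a)\le CR\big(\sigma_*^2(a)+DR^2\big)\le CR^3(D+D').$$
Hence every oracle answer satisfies $a^THa\le CR^4(D+D')$. By (1), Lemma 2.2 and Proposition 3.1,
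$$D'=\langle a,\mu_{\theta^{(k+1)}}-\hat\mu\rangle+\langle a,\hat\mu-\mu_*\rangle\le\epsilon+C\sqrt{\epsilon R^4(D+D')}\le\frac{D+D'}5+CR^4\epsilon.\tag{3}$$
Rearranging gives $D'\le D_{k+1}$ when $C_2$ is large enough.

Finally, $D_K=O(R^4\epsilon)$, so the Hellinger error is $O(R^2\sqrt\epsilon)$. ∎

### 3.3 From Zero-Freeness to Variance Comparison

We begin in one dimension. The next lemma is a local form of estimates in [MS19, EF21]. Its proof combines their reflection argument with Rogosinski's classical coefficient bound for typically real functions.

**Lemma 3.3.** Let $Y$ have mean zero and variance $\sigma^2$, and let $|Y|\le B$ with $B\ge1$. Suppose that $\mathbf Ee^{zY}\ne0$ for all complex $|z|\le1$. Let $0<\tau<1$ and $r=\pi/(8\log(256\pi B/\tau))$. Then, for real $|t|\le r/5$,
$$\tfrac14\sigma^2t^2-\tau\le\log\mathbf Ee^{tY}\le\sigma^2t^2+\tau.$$

*Proof.* The function $\Lambda(z)=\log\mathbf Ee^{zY}$ is analytic on the unit disc and real on the real axis. It satisfies $\Lambda(0)=0$ and $\operatorname{Re}\Lambda\le B$. By Carathéodory's inequality, its Taylor coefficients have modulus at most $2B$. Hence $|\Lambda''|\le256B$ on $|z|\le3/4$.

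Write $u(x,y)=\operatorname{Re}\Lambda(x+iy)$ and $\psi=\operatorname{Im}\Lambda'=-\partial_yu$. On $|z|\le3/4$ we have $|\psi(x,y)|\le256B|y|$. Also $u(x,y)\le u(x,0)$, because $|\mathbf Ee^{(x+iy)Y}|\le\mathbf Ee^{xY}$.

Fix $0<\eta\le r$, and note that $r<1/8$. On the rectangle $|x|\le1/2$, $0\le y\le\eta$, consider the harmonic functions
$$v(x,y)=u(x,\eta-y)-u(x,\eta+y)=\int_{\eta-y}^{\eta+y}\psi(x,s)\,ds,$$
$$w(x,y)=512B\eta^2\sin\Big(\frac{\pi y}{2\eta}\Big)\frac{\cosh(\pi x/2\eta)}{\cosh(\pi/4\eta)}.$$
Both vanish on the bottom side and are nonnegative on the top side. On the vertical sides, $|v|\le512B\eta y\le w$. By the maximum principle, $v+w\ge0$ on the rectangle. Differentiating in $y$ at $y=0$, we obtain for $|x|\le1/4$ that
$$\psi(x,\eta)\ge-128\pi B\eta\,\frac{\cosh(\pi/8\eta)}{\cosh(\pi/4\eta)}\ge-256\pi Be^{-\pi/8r}\,\eta=-\tau\eta.$$

It follows that $g(z)=\Lambda'(z)+\tau z=\sum_{j\ge1}c_jz^j$ has nonnegative imaginary part on the upper half of the circle $|z|=r$. Its coefficients are real, and $c_1=\sigma^2+\tau$. Since $|\sin j\phi|\le j\sin\phi$ on $[0,\pi]$,
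$$|c_j|r^j=\Big|\frac2\pi\int_0^\pi\operatorname{Im}g(re^{i\phi})\sin j\phi\,d\phi\Big|\le jc_1r.$$
Integrating the series, we get for $|t|\le r/5$ that
$$\Big|\Lambda(t)+\frac{\tau t^2}2-\frac{c_1t^2}2\Big|\le c_1t^2\sum_{j\ge2}5^{1-j}=\frac{c_1t^2}4.$$
This implies both bounds. ∎

*Proof of Lemma 3.2.* For $b\ne0$, apply Lemma 3.3 under $P_\theta$ to $Y=\delta\langle b,T-\mu_\theta\rangle/\|b\|_\infty$, with $B=2d$, $\tau=\epsilon$ and $t=\|b\|_\infty/\delta$. By the choice of $R$, this gives
$$\tfrac14\sigma_\theta^2(b)-\epsilon\le\Lambda_\theta(b)\le\sigma_\theta^2(b)+\epsilon\qquad\text{for all }\theta\in\Omega\text{ and }\|b\|\le1.\tag{4}$$

Let $a=\theta'-\theta$, so that $\|a/R\|\le1$. By (4) and convexity,
$$\frac{\sigma_\theta^2(a)}{4R^2}-\epsilon\le\Lambda_\theta(a/R)\le\frac{\Lambda_\theta(a)}R\le\frac JR.$$
This proves (i).

Applying (i) with the two parameters exchanged, and then (4), we control a point slightly *beyond* $\theta'$:
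$$\Lambda_{\theta'}(a/R)\le4J/R+5\epsilon.\tag{5}$$

For (ii), we may assume by homogeneity that $\|b\|=1$. The definition of $\Lambda$ and (4) give
$$\frac12\sum_\pm\Lambda_{\theta'}(-a\pm b)=\Lambda_{\theta'}(-a)+\frac12\sum_\pm\Lambda_\theta(\pm b)\le J+\sigma_\theta^2(b)+\epsilon.\tag{6}$$
Now observe that
$$\pm\frac b{R+1}=\frac1{R+1}(-a\pm b)+\frac R{R+1}\cdot\frac aR.$$
Apply the convex function $\Lambda_{\theta'}$ and average over the sign. Using (4) on the left, and (5) and (6) on the right, we obtain
$$\frac{\sigma^2_{\theta'}(b)}{4(R+1)^2}-\epsilon\le\frac{J+\sigma_\theta^2(b)+\epsilon}{R+1}+\frac{4J}R+5\epsilon.$$
Rearranging proves (ii). ∎

## 4 Robustly Learning Ferromagnets and Determinantal Models

### 4.1 Ferromagnetic Ising Models

Here $T$ consists of the products $x_ux_v$ for $uv\in E$ and the spins $x_v$, so $d=|E|+n$. The zero-freeness argument below is a standard use of Ruelle's method; compare [CLV21].

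*Proof of Corollary 1.5.* We first bound the parameters. Let $W=\max\{h_0,\log(2d/\epsilon)\}$, and obtain $\theta'$ from $\theta^*$ by capping every coordinate at $W$. By Griffiths' inequalities, $\mathbf E_\theta T_j\ge\tanh\theta_j$ whenever all parameters are nonnegative. So, under either model, each capped statistic equals $-1$ with probability at most $e^{-2W}$.

Conditioned on all capped statistics being $+1$, the two models coincide. Their total variation distance is therefore at most $2de^{-2W}\le\epsilon$, and the input is a $4\epsilon$-corrupted sample from $P_{\theta'}$. We take $\Omega=[0,W]^E\times[h_0,W]^n$. Samplers are given by [JS93, RW99], with the fields represented by one additional spin.

It remains to find $\delta=\delta(\Delta,h_0)$. Expanding each edge factor gives
$$Z(\theta)=\prod_e\cosh\theta_e\cdot\sum_{S\subseteq E}\ \prod_{e\in S}\tanh\theta_e\prod_v\big(e^{\theta_v}+(-1)^{\deg_Sv}e^{-\theta_v}\big).\tag{7}$$
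Let $K=\{z:|1-z|\ge e^{h_0/\Delta}|1+z|\}$. This is a compact disc in the open left half-plane. If $\operatorname{Re}\theta_v\ge h_0/2$, then
$$q_v=e^{\theta_v}\prod_{e\ni v}(1+z_{v,e})+e^{-\theta_v}\prod_{e\ni v}(1-z_{v,e})$$
is nonzero when all $z_{v,e}\notin K$, since its first term has the larger modulus.

Apply Fact 2.3 to $\prod_vq_v$, once for each pair $(z_{u,e},z_{v,e})$ with $e=uv$. The resulting polynomial, evaluated at the numbers $\tanh\theta_e$, is the sum in (7). That sum is therefore nonzero if $\tanh\theta_e\notin-K\cdot K$ for all $e$.

The compact set $-K\cdot K$ is disjoint from $[0,1]$. Moreover, $\tanh(s+z)$ is within $O(|z|)$ of $[0,1]$, uniformly for $s\ge0$ and small $z$. The factors $\cosh(s+z)$ do not vanish. Condition 1.3 thus holds with some $\delta(\Delta,h_0)>0$, and Theorem 1.4 applies. ∎

### 4.2 Determinantal Models

For these models we can prove a dimension-free version of Lemma 3.2.

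**Lemma 4.1.** Let $A(\theta)=\log\det(\sum_ie^{\theta_i}v_iv_i^T)$, where the vectors $v_i$ span their ambient space. Let $a=\theta'-\theta$ satisfy $\|a\|_\infty\le W$ with $W\ge1$, and let $J=J(\theta,\theta')$. Then $\sigma_\theta^2(a)\le3WJ$, and for every $V\succeq0$,
$$\langle V,\Sigma_{\theta'}\rangle\le2\langle V,\Sigma_\theta\rangle+\pi J\max_iV_{ii}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $e^{\theta_i/2}v_i^T$. Identify vectors $u,b$ with diagonal matrices, and write them in blocks with respect to $\Pi$ and $I-\Pi$. Then
$$\partial_uA=\mathrm{tr}(u\Pi),\qquad\partial_b\Pi=\tfrac12\big(\Pi b(I-\Pi)+(I-\Pi)b\Pi\big).$$
Hence $\sigma_\theta^2(u)=\|u_{12}\|_F^2$, and
$$\nabla^3A[b,u,u]=\mathrm{tr}\big(u_{21}(b_{12}u_{22}-u_{11}b_{12})\big)=\mathrm{tr}\big(u_{21}(u_{12}b_{22}-b_{11}u_{12})\big),$$
where the last step uses $ub=bu$. Thus $|\nabla^3A[b,u,u]|\le2\|b\|_\infty\sigma_\theta^2(u)$. As $\nabla^3A[b,\cdot,\cdot]$ is symmetric, at every parameter $\theta$ we get
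$$|\nabla^3A[b,u,a]|\le2\|b\|_\infty\,\sigma_\theta(u)\,\sigma_\theta(a).\tag{8}$$

Write $\sigma_t=\sigma_{\theta+ta}$. By (8), $\sigma_t^2(a)\ge e^{-2Wt}\sigma_0^2(a)$. Integrating and using (1) proves the first claim.

For the second, write $V=\sum_kb_kb_k^T$ and $g(t)=\sum_k\sigma_t^2(b_k)$. By (8), the map $b\mapsto\nabla^3A[b,\cdot,a]$ at $\theta+ta$ has norm at most $2\sigma_t(a)$, as a map from $\ell_\infty^d$ to the dual of the Hilbert space defined by $\sigma_t$. Cauchy–Schwarz and Fact 2.4 give
$$|g'(t)|=\Big|\sum_k\nabla^3A[b_k,b_k,a]\Big|\le2\sigma_t(a)\sqrt{\tfrac\pi2\,g(t)\max_iV_{ii}}.$$
By (1), $\int_0^1\sigma_t(a)\,dt\le\sqrt J$. Therefore $\sqrt{g(1)}\le\sqrt{g(0)}+\sqrt{\frac\pi2J\max_iV_{ii}}$, and squaring finishes the proof. ∎

*Proof of Theorem 1.7.* Put $\theta_i=\log w_i$ and $W=2\log\kappa$. For spanning trees, the matrix-tree theorem shows that $A$ has the form in Lemma 4.1. In the other case, $Z=\det(I+L^{1/2}\mathrm{diag}(w)L^{1/2})$. This has the same form once we add the standard basis vectors with their parameters fixed at zero. Both families have exact polynomial-time samplers [HKPV06].

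Run Algorithm 1 from $D_0=2dW$, with the oracle $H=2\hat\Sigma+\pi D_ke_ie_i^T$ and the update $D_{k+1}=D_k/4+C_2W^2\epsilon$. The oracle is valid by Lemma 4.1. In the notation of (3), the same lemma gives
$$\sigma_*^2(a)\le3WD',\qquad\sigma_\theta^2(a)\le2\sigma_*^2(a)+\pi DW^2.$$
So (3) holds with $W^2$ in place of $R^4$, and the output satisfies $J(\hat\theta,\theta^*)=O(W^2\epsilon)$. ∎

## 5 Robustly Learning Gaussian Graphical Models

In this section $T(x)=-xx^T/2$, $U=\mathcal L$, $A(\Theta)=-\frac12\log\det\Theta$ and $\Gamma^*=(\Theta^*)^{-1}$. For any covariance matrix $\Gamma\succ0$, whether or not it belongs to the model, put
$$k(\Gamma,\Theta)=d_{KL}(\mathcal N(0,\Gamma),P_\Theta)=\tfrac12\big(\mathrm{tr}(\Gamma\Theta)-n-\log\det\Gamma\big)+A(\Theta).$$
Under $\mathcal N(0,\Gamma)$, the variance of $\langle B,T\rangle$ is $s_\Gamma^2(B)=\frac12\mathrm{tr}(\Gamma B\Gamma B)$.

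**Lemma 5.1.** If $k(\Gamma,\Theta)\le D$ and $k(\Gamma,\Theta')\le D$, then $s_\Gamma^2(\Theta-\Theta')\le32(D+D^2)$.

*Proof.* The function $\phi(\lambda)=\lambda-1-\log\lambda$ is at least $(\lambda-1)^2/(2\max\{1,\lambda\})$. This implies $(\lambda-1)^2\le4\phi+4\phi^2$. Summing over the eigenvalues of $\Gamma^{1/2}\Theta\Gamma^{1/2}$ gives $\|\Gamma^{1/2}\Theta\Gamma^{1/2}-I\|_F^2\le8D+16D^2$. The same holds for $\Theta'$, and the triangle inequality completes the proof. ∎

Fix a small constant $c_0>0$. Let $\mathrm{tm}(M)$ be $1/N$ times the sum of the $\lceil(1-c_0)N\rceil$ smallest numbers among $x_1^TMx_1,\ldots,x_N^TMx_N$. It is a minimum of linear functions of $M$, so it is concave. The next lemma is proved in Appendix A.

**Lemma 5.2.** If $N\ge Cn$, then with probability at least $0.998$,
$$\tfrac12\mathrm{tr}(M\Gamma^*)\le\mathrm{tm}(M)\le2\,\mathrm{tr}(M\Gamma^*)\quad\text{for all }M\succeq0.$$

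From now on we assume this event, and that the sample is good.

A *$D$-localization* consists of a compact convex set $\mathcal K\subseteq\mathcal L$ containing $\Theta^*$ and an affine function $\ell$, such that
$$k(\Gamma^*,\Theta)\le D\quad\text{and}\quad0\le A(\Theta)-\ell(\Theta)\le D\qquad\text{for all }\Theta\in\mathcal K.$$

**Lemma 5.3.** Given a $D$-localization, two convex programs implement a scale oracle whose answers, as quadratic forms, are at most $C(D+D^2)$ on $\mathcal K-\mathcal K$.

*Proof.* Let $\mathcal S$ be the set of $\Gamma$ with eigenvalues in $[1/2\kappa,2\kappa]$ such that
$$\tfrac12\big(\mathrm{tr}(\Gamma\Theta)-n-\log\det\Gamma\big)+\ell(\Theta)\le2D\quad\text{for all }\Theta\in\mathcal K.\tag{9}$$
The left side is convex in $\Gamma$ and affine in $\Theta$. So $\mathcal S$ is convex, and separation over $\mathcal S$ reduces to linear optimization over $\mathcal K$. The set $\mathcal S$ contains $\Gamma^*$. Each $\Gamma\in\mathcal S$ has $k(\Gamma,\cdot)\le3D$ on $\mathcal K$, so Lemma 5.1 gives $s_\Gamma^2\le C(D+D^2)$ on $\mathcal K-\mathcal K$.

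Given a query $V=\sum_rB_r\otimes B_r$, define
$$M(\Gamma)=\tfrac12\sum_rB_r\Gamma B_r,\qquad\beta(\Gamma,\Gamma')=\mathrm{tr}\big(M(\Gamma)\Gamma'\big).$$
The form $\beta$ is symmetric, bilinear, and nonnegative on pairs of PSD matrices. It satisfies $\beta(\Gamma,\Gamma)=\sum_rs_\Gamma^2(B_r)$.

Find $\Gamma_1\in\mathcal S$ maximizing the concave function $\mathrm{tm}(M(\cdot))$ within a factor of 2. Then find $\Gamma_2\in\mathcal S$ maximizing the linear function $\beta(\Gamma_1,\cdot)$ within a factor of 2. By Lemma 5.2,
$$\beta(\Gamma_1,\Gamma_2)\ge\tfrac12\beta(\Gamma_1,\Gamma^*)\ge\tfrac14\mathrm{tm}(M(\Gamma_1))\ge\tfrac18\mathrm{tm}(M(\Gamma^*))\ge\tfrac1{16}\beta(\Gamma^*,\Gamma^*).$$
The midpoint $\bar\Gamma=(\Gamma_1+\Gamma_2)/2$ lies in $\mathcal S$ and satisfies
$$\beta(\bar\Gamma,\bar\Gamma)\ge\tfrac12\beta(\Gamma_1,\Gamma_2)\ge\tfrac1{32}\langle V,\Sigma_*\rangle.$$
We answer with the quadratic form $32s^2_{\bar\Gamma}$. ∎

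*Proof of Theorem 1.8.* Start with the set $\mathcal K$ of matrices in $\mathcal L$ with eigenvalues in $[1/2\kappa,2\kappa]$, and with $\ell=-\frac n2\log2\kappa$. This is a $D$-localization for $D=n\kappa^2$. We show how to halve $D$ as long as $D\ge C_3\epsilon$, for a large constant $C_3$.

Apply Proposition 3.1 with the oracle of Lemma 5.3 and $\gamma=\epsilon/(4n\kappa^2)$. Lemma 5.1 bounds the term $\sigma_*^2$. We obtain $\hat\mu$ such that, for all $\Theta\in\mathcal K$,
$$|\langle\Theta-\Theta^*,\hat\mu-\mu_*\rangle|\le C\sqrt{\epsilon(D+D^2)}\le D/20.$$
The convex function $f(\Theta)=A(\Theta)-\langle\Theta,\hat\mu\rangle$ therefore satisfies
$$|f(\Theta)-f(\Theta^*)-k(\Gamma^*,\Theta)|\le D/20\quad\text{on }\mathcal K.\tag{10}$$

Compute $v$ with $\min_{\mathcal K}f-D/20\le v\le\min_{\mathcal K}f$, and put
$$\mathcal K'=\{\Theta\in\mathcal K:f(\Theta)\le v+D/4\},\qquad\ell'(\Theta)=\langle\Theta,\hat\mu\rangle+v.$$
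By (10), $v\le f(\Theta^*)\le v+D/10$, so $\Theta^*\in\mathcal K'$. On $\mathcal K'$ we have $k(\Gamma^*,\cdot)\le D/4+D/20$ and $0\le A-\ell'\le D/4$. Thus $(\mathcal K',\ell')$ is a $D/2$-localization. After $O(\log(n\kappa/\epsilon))$ rounds, any $\hat\Theta$ in the current set has $k(\Gamma^*,\hat\Theta)=O(\epsilon)$. This proves the Hellinger bound.

We check that the convex programs can be solved in polynomial time. By (10), $\mathcal K'$ contains $\mathcal K\cap\{k(\Gamma^*,\cdot)\le D/10\}$. Hence every $\mathcal K$ contains a ball in $\mathcal L$ of radius $(\epsilon/n\kappa)^{O(1)}$ around $\Theta^*$. The matrix $\Gamma^*$ satisfies (9) with slack $D$, so $\mathcal S$ contains a ball of such a radius too. Both optima in Lemma 5.3 are $\Omega(\kappa^{-2})$, so additive approximation suffices. The ellipsoid method with weak separation oracles therefore applies.

For the total variation bound, note that $\frac12\hat\Theta\preceq\Theta^*\preceq2\hat\Theta$ when $\epsilon_0$ is small. After the change of variables $x\mapsto\hat\Theta^{1/2}x$, the precision matrix lies in
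$$\Omega=\{\Theta\in\hat\Theta^{-1/2}\mathcal L\hat\Theta^{-1/2}:\tfrac12I\preceq\Theta\preceq2I\}.$$
Use Frobenius-orthonormal coordinates on this subspace. Throughout $\Omega$, the statistic has covariance at least $I/8$, and it is sub-exponential by the Hanson–Wright inequality. Fact 2.5, applied to fresh samples, completes the proof. ∎

## 6 Hardness of Dimension-Independent Error

*Proof of Theorem 1.6.* Fix an integer $k>70/\epsilon+2$. We use the learner to approximate vertex cover in a $k$-uniform hypergraph $(\mathsf V,\mathsf E)$ within a factor $70/\epsilon$. By trying all values, we may assume that the optimum $s$ is known. Set
$$n=|\mathsf V|+|\mathsf E|,\qquad t=\lceil\max\{2k,2\log(6n/\epsilon)\}\rceil,\qquad M=\lceil e^{2t}\rceil.$$
Let $\lambda_v=\epsilon/(2s)$ for vertices and $\lambda_e=\epsilon e^t/(2n)$ for hyperedges.

*The family.* The parameters are the vectors $y\in[0,1]^{\mathsf V\cup\mathsf E}$ with $y_e\le\sum_{v\in e}y_v$ for every $e$. Under $P_y$, each $j\in\mathsf V\cup\mathsf E$ has $M$ bits. All bits are independent, and each bit of $j$ equals 1 with odds $\lambda_je^{-ty_j}/M$.

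Let $T$ list the negative of every bit $t$ times, and let $\Omega$ assign the value $y_j$ to all coordinates belonging to $j$. Then $d=nMt=\mathrm{poly}(n)$ and $W=1$. Sampling and projection take polynomial time. For $\|z\|_\infty\le1$, the value $Z(\theta+z)$ is a product of factors $1+w$ with $|w|\le\lambda_je^t/M<1$. So Condition 1.3 holds with $\delta=1$.

*The data.* Let $F$ be the product distribution in which the bits of each vertex $v$ have odds $\lambda_v/M$ and all hyperedge bits are zero. Let $y^*$ equal 1 on $\mathsf E$ and on a minimum cover, and 0 elsewhere. Then
$$d_{TV}(F,P_{y^*})\le s\cdot\frac\epsilon{2s}+|\mathsf E|\cdot\frac\epsilon{2n}\le\epsilon.$$
We can sample from $F$ without knowing $y^*$. On these samples, the learner returns with probability $2/3$ a feasible $\hat y$ with $d_{TV}(P_{\hat y},F)\le3/4$.

*Rounding.* For each hyperedge $e$, all its bits vanish with probability at least $1/4$ under $P_{\hat y}$. This probability is at most $(1+\lambda_ee^{-t\hat y_e})^{-1}$. Hence $e^{t(1-\hat y_e)}\le6n/\epsilon\le e^{t/2}$, so $\hat y_e\ge1/2$. Some $v\in e$ then has $\hat y_v\ge1/(2k)\ge1/t$. Thus $S=\{v:\hat y_v\ge1/t\}$ is a vertex cover.

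A bit of $v\in S$ has mean at least $0.8\lambda_v/M$ under $F$ and at most $e^{-1}\lambda_v/M$ under $P_{\hat y}$. The squared Hellinger distance between these two laws is at least $\lambda_v/(25M)$. Since $1-d_H^2$ is multiplicative over independent coordinates,
$$\tfrac14\le1-d_H^2(P_{\hat y},F)\le\exp\Big(-\frac{\epsilon|S|}{50s}\Big).$$
Therefore $|S|\le70s/\epsilon$. By Fact 2.6, $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

## References

[AASV21] Y. Alimohammadi, N. Anari, K. Shiragur, T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. STOC 2021.

[Bac10] F. Bach. Self-concordant analysis for logistic regression. Electron. J. Stat., 2010.

[Bar16] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[BBS17] Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: $\rho$-estimation. Invent. Math., 2017.

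[CDG19] Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA 2019.

[CFLP00] R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.

[CLV21] Z. Chen, K. Liu, E. Vigoda. Spectral independence via stability with applications to Holant-type problems. FOCS 2021.

[DGKR05] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput., 2005.

[DHPT24a] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. 2024.

[DHPT24b] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203.

[DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.

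[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[DKSS21] I. Diakonikolas, D. Kane, A. Stewart, Y. Sun. Outlier-robust learning of Ising models under Dobrushin's condition. arXiv:2102.02171.

[EF21] A. Eremenko, A. Fryntov. Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[HKPV06] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. Probab. Surveys, 2006.

[JS93] M. Jerrum, A. Sinclair. Polynomial-time approximation algorithms for the Ising model. SIAM J. Comput., 1993.

[KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.

[KSST10] S. Kakade, O. Shamir, K. Sridharan, A. Tewari. Learning exponential families in high-dimensions: strong convexity and sparsity. AISTATS 2010.

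[LRV16] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.

[LY20] J. Li, G. Ye. Robust Gaussian covariance estimation in nearly-matrix multiplication time. arXiv:2006.13312.

[MS19] M. Michelen, J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

[NRT99] A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program., 1999.

[Pis12] G. Pisier. Grothendieck's theorem, past and present. Bull. Amer. Math. Soc., 2012.

[PSBR18] A. Prasad, A. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. arXiv:1802.06485.

[RBH+25] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.

[Rue71] D. Ruelle. Extension of the Lee–Yang circle theorem. Phys. Rev. Lett., 1971.

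[RW99] D. Randall, D. Wilson. Sampling spin configurations of an Ising system. SODA 1999.

[SCV18] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS 2018.

[Sto26] A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.

[YL52] C. N. Yang, T. D. Lee. Statistical theory of equations of state and phase transitions I. Phys. Rev., 1952.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 2.1

Let $f$ and $p$ be the densities of $F$ and $P=P_{\theta^*}$ with respect to a common measure. Project $T-\mu_*$ onto $U$, whiten it on the range of its covariance, and call the result $\xi$. Then $\mathbf E_P\xi=0$ and $\mathbf E_P\xi\xi^T=I$, in dimension at most $m$. Let
$$\mathcal E=\{f\le4p,\ \|\xi\|_2^2\le m/\epsilon\},$$
and let $G$ index the samples in $\mathcal E$. Directions of zero variance can be ignored, because $F\le4P$ on $\mathcal E$.

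Where $f>4p$, we have $(\sqrt f-\sqrt p)^2\ge f/4\ge p$. Together with Markov's inequality, this gives $F(\mathcal E^c)\le12\epsilon$ and $P(\mathcal E^c)\le3\epsilon$. Also $\mathbf E_F[\xi\xi^T1_{\mathcal E}]\preceq4I$.

On $\mathcal E$ we have $|f-p|\le3\sqrt p\,|\sqrt f-\sqrt p|$. For a unit vector $v$, Cauchy–Schwarz then gives
$$|\mathbf E_F[\langle v,\xi\rangle1_{\mathcal E}]|\le|\mathbf E_P[\langle v,\xi\rangle1_{\mathcal E^c}]|+\int_{\mathcal E}|\langle v,\xi\rangle|\,|f-p|\le\sqrt{3\epsilon}+3\sqrt{2\epsilon}.$$

For $N\ge Cm\log(2m)/\epsilon$, each of the following holds with probability at least $0.9995$:

- $|G|\ge(1-24\epsilon)N$, by the Chernoff bound.
- $\frac1N\sum_{i\in G}\xi_i\xi_i^T\preceq8I$, by the matrix Chernoff bound.
- $\|\frac1N\sum_{i\in G}\xi_i\|_2\le C\sqrt\epsilon$, by Chebyshev's inequality, since the total variance is at most $4m/N$.

Undoing the whitening proves the lemma. ∎

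### A.2 Proof of Lemma 2.2

The function $f(\theta)=A(\theta)-\langle\theta,\hat\mu\rangle$ is convex and $2\sqrt d$-Lipschitz, and $\Omega$ has Euclidean diameter at most $\sqrt dW$. The sampler estimates $\nabla f$ to any inverse polynomial accuracy. Let $\beta=d^2W^2$. In polynomial time, projected gradient descent with averaging finds $\theta'\in\Omega$ with $f(\theta')\le\min_\Omega f+\epsilon^2/(2\beta)$.

For $\theta\in\Omega$, the second derivative of $s\mapsto f(\theta'+s(\theta-\theta'))$ is at most $\beta$. Hence, for $0<s\le1$,
$$-\frac{\epsilon^2}{2\beta}\le-s\langle\theta'-\theta,\nabla f(\theta')\rangle+\frac{\beta s^2}2.$$
Taking $s=\epsilon/\beta$ proves the claim. ∎

### A.3 Proof of Lemma 5.2

Since $d_{TV}(F,P_{\Theta^*})\le\sqrt{2\epsilon}$, we can couple the data with i.i.d. vectors $g_i\sim\mathcal N(0,\Gamma^*)$ so that, with probability $0.999$, at most $c_0N$ pairs differ.

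Fix a set $S$ of indices. Except with probability $2e^{-N/200}$, the singular values of the matrix with columns $(\Gamma^*)^{-1/2}g_i$, $i\in S$, lie within $\sqrt n+\sqrt N/10$ of $\sqrt{|S|}$. There are $\exp(O(c_0\log(1/c_0))N)$ sets with $|S|\ge(1-2c_0)N$. For small $c_0$ and $N\ge Cn$, a union bound shows that, with probability $0.999$, all of them satisfy
$$\tfrac12\Gamma^*\preceq\frac1N\sum_{i\in S}g_ig_i^T\preceq2\Gamma^*.$$

The upper bound on $\mathrm{tm}(M)$ follows by selecting only indices with $x_i=g_i$. The lower bound follows because every selection of $\lceil(1-c_0)N\rceil$ indices contains at least $(1-2c_0)N$ such indices, and the other terms are nonnegative. ∎
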